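\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hL}{\widehat{\mathbf{L}}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hpLB}{\widehat{p}_{\mathrm{LB}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{False Alarms of the Spectral Reliability Test\\ in Large Noisy Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
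\maketitle

\begin{abstract}
Chen and Hero declare two detected communities reliable when their external edge density $\hp$ is at most an estimate $\hpLB$ of the spectral phase transition threshold. Since the partition and the estimate come from the same data, we ask whether noise can pass this test. Let an arbitrary graph on $n$ nodes be corrupted by additive Erd\H{o}s--R\'enyi noise with edge probability $q$, where $nq(1-q)/\log n\to\infty$. We prove that, with probability tending to one, for all partitions into two groups of at least two nodes, $\hpLB-\hp$ lies at least $\frac16\sqrt{q(1-q)/n}$ below the noiseless contrast, that is, the larger internal density minus the external density. In particular, no such partition of pure noise passes, however it is chosen. For pure noise with fixed $q$ and $n$ divisible by four, the order of this margin is optimal. The guarantee fails for many communities. For fixed $q$, every sufficiently large fixed even $K$, and $n$ divisible by $2K$, pure noise has with probability tending to one a partition into $K$ equal groups that passes the test with pooled external density.
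\end{abstract}

\section{Introduction}
Community detection algorithms divide the nodes of a graph into groups, and they return an answer whether or not the graph has communities. A detector is therefore useful only together with some way of deciding when to trust it. Consider an undirected graph on $n$ nodes with adjacency matrix $\bA$. Let $\one$ be the all-one vector and let $\bL=\diag(\bA\one)-\bA$ be the graph Laplacian matrix. Its second smallest eigenvalue $\lambda_2(\bL)$ is the algebraic connectivity \cite{Fiedler}.

Chen and Hero \cite{CH15} studied spectral clustering for two arbitrary communities that are joined by random edges and observed in noise. They bounded the critical external edge probability in terms of the algebraic connectivities of the communities, and turned the lower bound into the following test.
\begin{enumerate}
\item Partition the observed graph into groups $V_1,V_2$ of sizes $n_1,n_2$.
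\item Compute the edge density $\hp$ between the groups and the Laplacian matrices $\hL_i$ of the induced subgraphs.
\item Declare the partition reliable if the score
\begin{equation}\label{eq:score}
T=\hpLB-\hp,\qquad \hpLB=\frac{\min_i\lambda_2(\hL_i)}{\max_i n_i},
\end{equation}
is nonnegative.
\end{enumerate}

The analysis behind this test concerns the true communities, which are fixed before the noise is drawn. The test itself is applied to a partition selected after looking at the noise. A user may try several algorithms, refine their output, or maximize $T$ directly. Such a search is known to produce apparent communities in pure noise under other criteria \cite{Guimera,DMS,MSS}. Can it also produce a partition that passes the reliability test?

In this paper we prove that for two communities it cannot. More generally, for an arbitrary graph with added Erd\H{o}s--R\'enyi noise satisfying $nq(1-q)/\log n\to\infty$, the score $T$ is an asymptotic lower confidence bound on the noiseless density contrast. The bound holds for all two-way partitions with groups of at least two nodes at once. It needs no correction for the search and no knowledge of $q$, and it has a margin of $\frac16\sqrt{q(1-q)/n}$ to spare.

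We then show that this guarantee is decided by constants. In pure noise with fixed $q$, and under divisibility conditions on $n$, searching raises the score of a bisection from order $-\sqrt{\log n/n}$ to order $-1/\sqrt n$. With a large enough even number of groups and a pooled $\hp$, searching makes the score positive.

\section{Network Model and Related Works}
\label{sec:model}
The observed matrix $\bA$ is symmetric with zero diagonal. We assume that there is a noise variance $\nu=\nu_n$, with $n\nu/\log n\to\infty$, such that
\begin{enumerate}
\item[(A1)] the entries $A_{uv}$, $u<v$, are independent and lie in $[0,2]$;
\item[(A2)] $\Var(A_{uv})\le\nu$ and $\E A_{uv}\ge\nu/2$ for all $u\ne v$;
\item[(A3)] $\min_u\sum_v\Var(A_{uv})\ge(1-o(1))n\nu$.
\end{enumerate}
The model of \cite{CH15} is $\bA=\bA_S+\bA_N$, where $\bA_S$ is the noiseless graph and $\bA_N$ is an independent Erd\H{o}s--R\'enyi graph $\mathcal G(n,q)$. Conditionally on $\bA_S$, it satisfies (A1)--(A3) with $\nu=q(1-q)$. Here $\bA_S$ may be any simple graph, so its external edges need not be random. Other examples are given in Sec.~\ref{sec:examples}.

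A two-way partition always has sizes $2\le n_1\le n_2$, so that \eqref{eq:score} is defined. It is a bisection if $n_1=n_2$. Let $\rho_i$ be the average of $\E A_{uv}$ over distinct $u,v\in V_i$, and let $\rho_{12}$ be its average over $V_1\times V_2$. The \emph{contrast} of the partition is
\begin{equation}
\Gamma=\max\{\rho_1,\rho_2\}-\rho_{12}.
\end{equation}
Additive noise raises all three densities by $q$, so in that model $\Gamma$ is exactly the contrast in $\bA_S$. We write $\bW=\bA-\E\bA$, use $\|\cdot\|$ for the spectral norm, and write w.h.p.\ for ``with probability tending to one.''

The test \eqref{eq:score} was extended to several clusters in \cite{CH18}, as one stage of a model selection procedure. Boedihardjo, Deng and Strohmer \cite{BDS} certify that a partition minimizes the ratio cut when the \emph{maximum} external degree is at most \emph{half} of $\min_i\lambda_2(\hL_i)$. For a bisection, \eqref{eq:score} is much less demanding: it uses the average external degree and has no factor of one half. Spectral and semidefinite tests \cite{BS,MS} decide whether a whole graph departs from a null model, but do not assess a given partition. Selective inference assesses the output of a specified algorithm; see \cite{Nakamura} for spectral clustering of Gaussian point data. To our knowledge, the behavior of \eqref{eq:score} under a search over partitions has not been studied.

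The closest probabilistic results concern extremal bisections of random graphs. Minzer, Sah and Sawhney \cite{MSS} show, subject to a numerical hypothesis checked by computer, that $\mathcal G(n,1/2)$ has a bisection in which every node has at least $0.17\sqrt n$ more internal than external neighbors; see also \cite{DGZ}. Thus even a test performed at every node can be passed by noise. Dembo, Montanari and Sen \cite{DMS} determine the minimum bisection at large constant average degree. In units of $\sigma=\sqrt{n\nu/2}$, its average internal degree exceeds its average external degree by about $2.16\sigma$. The semicircle law suggests that algebraic connectivity falls short of the average internal degree by at least $2\sigma$, which is not enough to cancel this gain. Our proof uses the further loss caused by unequal internal degrees. A trace bound with a union bound gives only $T\le\Gamma+C\sqrt{\nu/n}$ for bisections, and the point below is to obtain a negative error term.

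\section{Reliability Analysis for Two Communities}
\label{sec:two}
We will show that w.h.p.\ every two-way partition satisfies
\begin{equation}\label{eq:main}
T\le\Gamma-\frac16\sqrt{\frac{\nu}{n}}.
\end{equation}
Unbalanced partitions are handled directly. For a nearly balanced partition, large algebraic connectivity forces a constraint on the internal degrees. We show that this constraint is too unlikely to be met by any of the $2^n$ candidates.

\subsection{Groups of Unequal Sizes}
Let $\delta=(\log n/(n\nu))^{1/4}$, which tends to zero. The scalar and matrix Bernstein inequalities \cite{Tropp} give, w.h.p.,
\[
\|\bW\|+\|\bW\one\|_\infty\le C\sqrt{n\nu\log n}=C\delta^2n\nu.
\]
For every partition,
\[
\lambda_2(\hL_1)\le\frac{\tr\hL_1}{n_1-1}\le n_1\rho_1+2\|\bW\|,
\qquad
n_2\hp\ge n_2\rho_{12}-\|\bW\one\|_\infty-\|\bW\|,
\]
where the second bound uses $\one_{V_2}=\one-\one_{V_1}$. If $n_2-n_1\ge\delta n$, then $\rho_1\ge\nu/2$ yields, for large $n$,
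\[
n_2T\le n_2(\rho_1-\rho_{12})-\tfrac12\delta n\nu+3C\delta^2n\nu
\le n_2\Gamma-\tfrac14\delta n\nu .
\]
Since $\delta\sqrt{n\nu}\to\infty$, all these partitions satisfy \eqref{eq:main}.

For the rest of the section, fix a partition with $n_2-n_1<\delta n$. All asymptotic estimates are uniform over such partitions. Let $\sigma=\sqrt{n\nu/2}$, let $d_v$ be the degree of $v$ within its own group, and put $h_v=(d_v-\E d_v)/\sigma$.

\subsection{A Truncated Reciprocal}
The constraint will involve a smooth version of $1/y$. Substituting $z=\sqrt y-1/\sqrt y$ and discarding the odd part of $dy/dz$ gives
\begin{equation}\label{eq:int}
\int_0^\infty e^{-(y+1/y-2)}dy
=\int_\R e^{-z^2}\frac{1+z^2/2}{\sqrt{1+z^2/4}}\,dz
<\int_\R e^{-z^2}\Big(1+\frac{3z^2}{8}\Big)dz=\frac{19}{16}\sqrt\pi .
\end{equation}
The inequality between the integrands follows by squaring. For $\tau\in(0,1)$, take a smooth $\chi:\R\to[0,1]$ that is zero on $(-\infty,\tau/2]$ and one on $[\tau,\infty)$, and set
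\[
\phi(y)=\int_y^\infty 2(t-y)\chi(t)t^{-3}\,dt .
\]
Then $\phi$ is positive, decreasing and convex, and its first three derivatives are bounded. Moreover $\phi(y)\le1/y$ for $y>0$, with equality for $y\ge\tau$.

Let $\psi(y)=e^{-(y+\phi(y)-2)/2}$. Since $\phi$ lies above its tangent at $\tau$, we have $\int_{-\infty}^\tau\psi^2\le e^{2-1/\tau}\tau^2/(1-\tau^2)$. As \eqref{eq:int} is strict, we can fix $\tau$ so small that $\int_\R\psi^2\le\frac{19}{16}\sqrt\pi$.

Let $\gamma$ be standard normal with density $f$, so that $\int f^2=1/(2\sqrt\pi)$. Completing the square and applying the Cauchy--Schwarz inequality, we obtain for every $t\in\R$
\begin{equation}\label{eq:gauss}
\E e^{-\phi(t+\gamma)/2}
=e^{t/2-7/8}\int_\R\psi(y)f(y-t-\tfrac12)\,dy
\le\sqrt{\frac{19}{32}}\;e^{t/2-7/8}.
\end{equation}

\subsection{A Constraint on the Internal Degrees}
Let $U$ be either group and let $m=|U|$, so that $\nu/\sigma^2=2/n=(1+o(1))/m$. Put $\bZ=(2\one\one^T-\bA_U)/\sigma$, where $\bA_U$ is the principal submatrix on $U$. The next lemma is a one-sided form of Pastur's equation for a deformed Wigner matrix \cite{Pastur}. It allows an arbitrary mean, and a diagonal chosen after seeing the noise.

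\begin{lemma}\label{lem:schur}
For every $\eta>0$ there is $b_{\max}$ such that the following holds with probability $1-e^{-\omega(n)}$. For every $a\in\R^U$ with $\sum_va_v\le20m$ and $\diag(a)+\bZ\succeq0$, there is $b\in[0,b_{\max}]$ such that
\begin{equation}\label{eq:constraint}
\frac1m\sum_{v\in U}\phi(a_v-b)\le b+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Fix a small $\epsilon\in(0,1)$. Increase each diagonal entry of $\diag(a)+\bZ$ by an amount in $[\epsilon,2\epsilon)$ so that it becomes a multiple of $\epsilon$, and call the result $\bM$. Then $\bM\succeq\epsilon\bI$, and $M_{vv}\le a_v+3\epsilon$ for large $n$. The numbers $M_{vv}/\epsilon$ are positive integers with sum at most $23m/\epsilon$. Hence at most $2^{23m/\epsilon}$ diagonals can occur.

Split $U$ into a bounded number of fixed blocks with sizes between $\epsilon^2m/2$ and $\epsilon^2m$. Fix one of the possible diagonals and one block $I$, and write $I^c=U\setminus I$. Condition on the principal submatrix $\bM_{I^c}$, assume that $\bM_{I^c}\succeq\epsilon\bI$, and let $\bH$ be its inverse. The columns $z_v=\bM_{I^c,v}$, $v\in I$, are independent. Call $v$ \emph{exceptional} if
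\[
z_v^T\bH z_v<\frac{\tr\bH}{m}-\epsilon .
\]

Write $z_v=\bar z+w$, where $\bar z$ is the mean. The entries of $w$ are independent, centered and bounded by $2/\sigma$, with variances at most $2/n$. By (A3) and $\|\bH\|\le1/\epsilon$,
\[
\E\,w^T\bH w\ge\frac{\tr\bH}{m}-o(1),\qquad
\Var(w^T\bH w)\le\frac{m}{\epsilon^2}\Big(\frac{8}{n\sigma^2}+\frac{8}{n^2}\Big)=o(1).
\]
Let $Q=\bar z^T\bH\bar z\ge0$. The variance of $2\bar z^T\bH w$ is at most $8Q/(\epsilon n)$, so
\[
\Pr\big(Q+2\bar z^T\bH w<-\epsilon/2\big)\le\frac{8Q}{\epsilon n(Q+\epsilon/2)^2}\le\frac{4}{\epsilon^2n}.
\]
By Chebyshev's inequality, $v$ is thus exceptional with probability at most some $\pi_n=o(1)$, whatever $\bar z$ and $\bH$ are. The probability that more than $\epsilon^2|I|$ nodes of $I$ are exceptional is at most $2^{|I|}\pi_n^{\epsilon^2|I|}=e^{-\omega(n)}$. By a union bound, we may assume that this happens for no diagonal and no block.

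Now take $a$ as in the statement. Put $\bG=\bM^{-1}$ and $b=\tr\bG/m$, so that $0<b\le b_{\max}:=1/\epsilon$. For each block, eigenvalue interlacing gives $\tr\bH\ge\tr\bG-|I|/\epsilon\ge m(b-\epsilon)$. Also $1/G_{vv}=\min\{x^T\bM x:x_v=1\}$. Restricting $x$ to $I^c\cup\{v\}$ shows that every nonexceptional $v\in I$ satisfies
\[
0<\frac1{G_{vv}}\le M_{vv}-z_v^T\bH z_v\le a_v-b+5\epsilon .
\]
With $\ell=\|\phi'\|_\infty$, it follows that $\phi(a_v-b)\le G_{vv}+5\epsilon\ell$. For the at most $\epsilon^2m$ exceptional nodes, $a_v\ge-2/\sigma\ge-1$ gives $\phi(a_v-b)\le\phi(0)+2\ell/\epsilon$. The left side of \eqref{eq:constraint} is therefore at most $b+7\epsilon\ell+\epsilon^2\phi(0)$. Choose $\epsilon$ small in terms of $\eta$.
\end{proof}

\subsection{The Probability of Meeting the Constraint}
The degrees within a group are dependent. We compare them with Gaussian degrees, which split into independent terms and one common term, as in Riordan and Selby \cite{RS}. The comparison is a multiplicative form of Lindeberg's replacement method; that method is applied to friendly bisections in \cite{DGZ}.

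\begin{lemma}\label{lem:mgf}
Uniformly over deterministic real numbers $(t_v)_{v\in U}$,
\[
\E\exp\Big(-\frac12\sum_{v\in U}\phi(t_v+h_v)\Big)
\le\Big(\frac{19}{32}\Big)^{m/2}\exp\Big(\frac12\sum_{v\in U}t_v-\frac{3m}{4}+o(n)\Big).
\]
\end{lemma}

\begin{proof}
Replace the edge variables $W_{uv}/\sigma$ inside $U$, one at a time, by independent $N(0,1/(m-2))$ variables. With the other variables fixed, let $F(x)$ be the exponential as a function of the variable being replaced. The first three derivatives of $\log F$ are bounded by an absolute constant. Hence $|F''(0)|\le CF(0)$ and $|F'''(x)|\le CF(0)e^{C|x|}$.

Both the old and the new variable $X$ are centered, with $\E X^2=O(1/n)$ and $\E|X|^3e^{C|X|}=o(1/n)$. Taylor's formula gives
\[
\E F(X)=F(0)\Big(1+\frac{F''(0)}{2F(0)}\E X^2+o(1/n)\Big).
\]
One replacement thus changes the expectation by a factor of at most
\[
\exp\Big(C\Big|\frac{\Var(A_{uv})}{\sigma^2}-\frac1{m-2}\Big|+o(1/n)\Big).
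\]
By (A2) and (A3), the product of these factors is $e^{o(n)}$.

After all replacements, $(h_v)$ has covariance matrix $\bI+\one\one^T/(m-2)$. It is distributed as $(\gamma_v+\xi)$, where the $\gamma_v\sim N(0,1)$ and $\xi\sim N(0,1/(m-2))$ are independent. Apply \eqref{eq:gauss} conditionally on $\xi$, and then use $\E e^{m\xi/2}=e^{m/8+O(1)}$.
\end{proof}

\subsection{The Search over Partitions}
Let $\rho=(n_1\rho_1+n_2\rho_2)/n$ and consider the event
\begin{equation}\label{eq:bad}
T>\rho-\rho_{12}-\frac{\sigma}{8n_2}.
\end{equation}
Define
\[
c=\frac{n_2(\rho_{12}-\hp)}{\sigma},\qquad
g_v=\frac{\E d_v-n_2\rho}{\sigma}+\frac18,\qquad
a_v=g_v+h_v+c .
\]
The $g_v$ are deterministic. Since $\sum_v\E d_v=\sum_in_i(n_i-1)\rho_i\le n_2n\rho$, we have
\begin{equation}\label{eq:g}
\sum_vg_v\le n/8 .
\end{equation}

Put $\lambda=n_2\hpLB$. Then $\hL_i\succeq\lambda(\bI-\one\one^T/n_i)$ and $\lambda\le\tr\hL_i/(n_i-1)\le2n_i$. Consequently $\hL_i-\lambda\bI+2\one\one^T\succeq0$. On the event \eqref{eq:bad} we have $(d_v-\lambda)/\sigma\le a_v$, and hence $\diag(a)+\bZ\succeq0$ in both groups.

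A centered variable $X$ with $|X|=o(1)$ satisfies $\E e^X\le\exp((\frac12+o(1))\E X^2)$. Applying this to each edge gives, for fixed $\theta\in\R$ and large $n$,
\begin{equation}\label{eq:cross}
\E e^{\theta nc}\le e^{(\theta^2+o(1))n},\qquad
\E\exp\Big(\sum_{v\in V_i}h_v\Big)\le e^{n}.
\end{equation}
Thus, outside an event of probability $3e^{-n}$, we have $|c|\le3$ and $\sum_{v\in V_i}h_v\le2n$ for both $i$. Then $\sum_va_v\le7.2n$. On \eqref{eq:bad} every $a_v\ge-1$, so also $\sum_{v\in V_i}a_v\le20n_i$.

Apply Lemma~\ref{lem:schur} to both groups with $\eta=10^{-3}$. Round the resulting $b_i$ down to $b_i'\in\eta\mathbb Z$, and round $c$ up to $c'\in\eta\mathbb Z$. Since $\phi$ is decreasing,
\begin{equation}\label{eq:three}
\sum_{v\in V_i}\phi(g_v+h_v+c'-b_i')\le n_i(b_i'+2\eta)\quad(i=1,2),
\qquad c\ge c'-\eta .
\end{equation}
There are only $O(1)$ possible triples $(b_1',b_2',c')$. For a fixed triple, the three events in \eqref{eq:three} depend on disjoint sets of edges and are independent. By Markov's inequality and Lemma~\ref{lem:mgf}, the event for group $i$ has probability at most
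\[
\Big(\frac{19}{32}\Big)^{n_i/2}
\exp\Big(\frac12\sum_{v\in V_i}g_v+n_i\Big(\frac{c'}2-\frac34+\eta\Big)+o(n)\Big),
\]
in which $b_i'$ has cancelled. By \eqref{eq:cross} with $\theta=1/2$, the last event has probability at most $\exp(n(\frac14-\frac{c'}2+\frac\eta2+o(1)))$. In the product $c'$ cancels too, and the remaining dependence on $\E\bA$ is bounded by \eqref{eq:g}.

Summing over at most $2^n$ partitions, the probability that some nearly balanced partition satisfies \eqref{eq:bad} is at most
\begin{equation}\label{eq:final}
\Big(\frac{19}{8}e^{-7/8}\Big)^{n/2}e^{(3\eta/2+o(1))n}+2^n\big(3e^{-n}+e^{-\omega(n)}\big).
\end{equation}
Since $\log(19/8)<0.866$, the first term is at most $e^{-(0.003-o(1))n}$, and \eqref{eq:final} tends to zero. Finally, $\rho-\rho_{12}\le\Gamma$ and $\sigma/(8n_2)=(\sqrt2/8+o(1))\sqrt{\nu/n}$, where $\sqrt2/8>1/6$. We have proved the following.

\begin{theorem}\label{thm:two}
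Assume (A1)--(A3) and $n\nu/\log n\to\infty$. With probability tending to one, every partition into two groups of at least two nodes satisfies
\[
\hpLB-\hp\le\max\{\rho_1,\rho_2\}-\rho_{12}-\frac16\sqrt{\frac\nu n}.
\]
For bisections, the maximum can be replaced by $(\rho_1+\rho_2)/2$.
\end{theorem}

\section{Upper and Lower Bounds on the Best Score in Pure Noise}
\label{sec:many}
Next we examine how much a search can gain in $\mathcal G(n,q)$. In this section $q\in(0,1)$ is fixed, and constants may depend on $q$. A bisection chosen in advance has score of order $-\sqrt{\log n/n}$, because each half contains nodes whose internal degree is of order $\sqrt{n\log n}$ below the mean. We first construct a bisection that compensates for all low-degree nodes at once. We state the construction in a form that also applies to selected subgraphs.

Let $m$ be even and let $U$ be the disjoint union of sets $X,Y$ of size $m$. Consider a random graph on $U$ in which the subgraph on $X$, the subgraph on $Y$, and the neighborhoods in $X$ of the nodes $y\in Y$ are all independent. The two subgraphs have law $\mathcal G(m,q)$. Each neighborhood either contains every node of $X$ independently with probability $q$, or is a uniform subset of prescribed size. Let $r_y$ be its expected size.

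We use Spencer's theorem \cite{Spencer} in the rounding form that follows from \cite{LSV}. For an $N\times k$ matrix $\bR$ with $k\le N$ and entries in $[-1,1]$, and for $z\in[-1,1]^k$, there is $z'\in\{-1,1\}^k$ with
\begin{equation}\label{eq:spencer}
\|\bR(z-z')\|_\infty\le C\sqrt N,
\end{equation}
where $C$ is absolute.

\begin{lemma}\label{lem:repair}
There are $\epsilon_0,C_*>0$, depending only on $q$, with the following property. If $r\ge qm$ and $\sum_y(r_y-r)^2\le\epsilon_0^2m^2$, then w.h.p.\ $U$ has a bisection in which both halves have algebraic connectivity at least $\frac12(qm+r)-C_*\sqrt m$. The convergence is uniform in $r$ and $(r_y)$.
\end{lemma}

\begin{proof}
Let $\bA$ now denote the adjacency matrix on $U$, and put
\[
\bA^*=q\one\one^T+\Big(\frac rm-q\Big)(\one_X\one_Y^T+\one_Y\one_X^T),\qquad
\bB=\bA-\bA^*,\qquad \zeta=\bB\one .
\]
Then $\|\E\bB\|\le1+\epsilon_0\sqrt m$, and the degree of $v$ is $qm+r+\zeta_v$.

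\emph{Step 1: concentration.} The edge indicators are negatively associated \cite{JP}. For unit vectors $x,x'$, split the edge coefficients of $x^T(\bA-\E\bA)x'$ by sign; their squares sum to at most $2$. The Cauchy--Schwarz inequality, negative association and Hoeffding's lemma bound the moment generating function of this form by $e^{\theta^2/2}$. A union bound over nets of the sphere, and over nets of the unit vectors with at most $\beta m$ nonzero entries, gives the following for fixed $\beta,\epsilon_0\in(0,1)$. W.h.p.,
\begin{equation}\label{eq:norms}
\|\bB\|\le C_1\sqrt m,\qquad
\max_{|I|\le\beta m}\|\zeta_I\|_2\le C_1m\big(\sqrt{\beta\log(e/\beta)}+\epsilon_0\big),
\end{equation}
where $C_1$ is absolute.

\emph{Step 2: a lower bound of Kashin type} (cf.\ \cite{Kashin}). Divide each of $X$ and $Y$ into fixed pairs. Let $\bP$ have a column $e_u-e_{u'}$ for each of the $m$ pairs $(u,u')$. Put $\bR=\bA\bP=\bB\bP$. Its entries lie in $[-1,1]$, and $\|\bR\|\le C_2\sqrt m$ on \eqref{eq:norms}, with $C_2=\sqrt2C_1$.

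Fix a unit vector $w$ with at most $\alpha m$ nonzero entries, where $\alpha\le1/4$. Suppose $\|w_X\|_2^2\ge1/2$; otherwise exchange $X$ and $Y$ in this paragraph. At least $m/4$ pairs in $X$ avoid the support of $w$. Conditionally on the edges between $X$ and $Y$, the corresponding entries of $\bR^Tw$ are independent. Each is a constant plus
\[
\sum_{v\in X}w_v(A_{vu}-A_{vu'}),
\]
which is symmetric, with variance at least $q(1-q)$ and fourth moment at most $3$. By the Paley--Zygmund inequality and symmetry, each such entry exceeds a positive constant in absolute value with probability bounded below. Chernoff's inequality gives $\|\bR^Tw\|_1\ge2c_0m$, except with probability $e^{-c_1m}$. Here $c_0,c_1>0$ depend only on $q$.

Use a net of mesh $\min\{1/2,c_0/C_2\}$ on each possible support. For sufficiently small $\alpha=\alpha(q)$, these nets have at most $e^{c_1m/2}$ points in total. Since $\|\bR^Tw\|_1\le C_2m\|w\|_2$ for all $w$, w.h.p.\ every $w$ with at most $\alpha m$ nonzero entries satisfies $\|\bR^Tw\|_1\ge c_0m\|w\|_2$.

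For general $w$, write $w=w'+w''$, where $w'$ keeps the $\lfloor\alpha m\rfloor$ entries of largest magnitude. Then $\|w''\|_2\le\|w\|_1/\sqrt{\alpha m}$, so
\begin{equation}\label{eq:kashin}
c_0m\|w\|_2\le\|\bR^Tw\|_1+(C_2+c_0)m\|w''\|_2\le\|\bR^Tw\|_1+C_3\sqrt m\,\|w\|_1 .
\end{equation}

\emph{Step 3: correcting the extreme degrees.} A vector $z\in\{-1,1\}^m$ defines a bisection with sign vector $x=\bP z$. The internal degree of $v$ in this bisection is
\begin{equation}\label{eq:degree}
\tfrac12\big(qm+r+\zeta_v+x_v(\bR z)_v\big).
\end{equation}
Let $I$ consist of the $\lfloor\beta m\rfloor$ nodes with largest $|\zeta_v|$. Outside $I$ we have $|\zeta_v|\le\|\zeta\|_2/\sqrt{\beta m}\le C_1\sqrt{2m/\beta}$. Let $F$ be the set of pairs that meet $I$, and set $z_j=1$ for $j\in F$. This fixes $x_v$ on $I$. Define the target $s_v=-x_v\zeta_v$ for $v\in I$ and $s_v=0$ otherwise.

Both $\|\bR\one_F\|_2$ and $\sup_{\|w\|_2=1}\|\bR_F^Tw\|_1$ are at most $C_2m\sqrt\beta$, where $\bR_F$ consists of the columns in $F$. By \eqref{eq:norms}, we can therefore choose $\beta$ and $\epsilon_0$, depending only on $q$, so that
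\[
\|s-\bR\one_F\|_2\le\tfrac12c_0m,\qquad
\|\bR_F^Tw\|_1\le\tfrac12c_0m\|w\|_2\quad\text{for all }w .
\]
Together with \eqref{eq:kashin}, this gives for every $w$
\[
w^T(s-\bR\one_F)\le\tfrac12c_0m\|w\|_2\le\|\bR_{F^c}^Tw\|_1+C_3\sqrt m\,\|w\|_1 .
\]
The right side is the support function of the compact convex set $\bR_{F^c}[-1,1]^{F^c}+C_3\sqrt m\,[-1,1]^U$. Hence $s-\bR\one_F$ belongs to that set. Rounding the coordinates in $F^c$ by \eqref{eq:spencer} produces $z\in\{-1,1\}^m$, equal to one on $F$, with $\|\bR z-s\|_\infty\le C_4\sqrt m$. By \eqref{eq:degree}, every internal degree is at least $\frac12(qm+r)-C_5\sqrt m$.

\emph{Step 4: algebraic connectivity.} Let $w\perp\one$ be a unit vector supported on one half. Then $w^T\bA^*w=-2(r/m-q)(\one_X^Tw)^2\le0$, so $w^T\bA w\le\|\bB\|\le C_1\sqrt m$. The Laplacian form of that half at $w$ is thus at least its minimum degree minus $C_1\sqrt m$. Take $C_*=C_5+C_1$.
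\end{proof}

For two groups, apply Lemma~\ref{lem:repair} to $\mathcal G(n,q)$ with $m=n/2$ and $r=r_y=qm$. The resulting bisection has $\hpLB\ge q-C_*/\sqrt m$, and $\hp\le q+C_1/\sqrt m$ by \eqref{eq:norms}. Its score is at least $-(C_*+C_1)/\sqrt m$.

For $K$ groups, define $T$ by \eqref{eq:score}, with $\hp$ the pooled edge density over all node pairs that lie in different groups. Fix $t>0$ and put $\mu=2(C_*+t+1)$. Let $K=2J$ and $n=Km$ with $m$ even, and put $r=qm+\mu\sqrt m$. Choose disjoint sets $X_1,\dots,X_J$ of size $m$ in advance. For each of the other $Jm$ nodes $y$, let $r_{yk}$ be its number of neighbors in $X_k$. Assign $y$ to the set $Y_k$ for which $|r_{yk}-r|$ is smallest, breaking ties uniformly at random.

The counts $r_{yk}$ are independent binomial variables. The variable $\min_k(r_{yk}-r)^2/m$ has bounded second moment, so the central limit theorem gives
\[
\lim_{m\to\infty}\E\min_{k\le J}\frac{(r_{yk}-r)^2}{m}
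=e_J:=\E\min_{k\le J}\big(\sqrt{q(1-q)}\,\gamma_k-\mu\big)^2,
\]
where the $\gamma_k$ are independent standard normal variables. By dominated convergence, $e_J$ decreases to zero. Fix any $J$ with $e_J\le\epsilon_0^2/4$. By symmetry in $k$ and Chebyshev's inequality, w.h.p.\ for every $k$,
\[
\sum_{y\in Y_k}(r_{yk}-r)^2\le\tfrac12\epsilon_0^2m^2,\qquad \big||Y_k|-m\big|\le m^{2/3}.
\]
Hoeffding's inequality also gives $|r_{yk}-r|\le\sqrt m\log m$ for all $y,k$, w.h.p. Move at most $Jm^{2/3}$ nodes, by a rule that depends only on the assignment, so that every $|Y_k|=m$. Each sum above increases by $o(m^2)$.

Conditionally on the counts and the tie-breaking, the neighborhoods are independent uniform subsets of prescribed sizes, and the edges within each $X_k$ and each $Y_k$ have not been examined. Lemma~\ref{lem:repair} therefore applies to each $X_k\cup Y_k$. Bisecting these $J$ sets gives $K$ groups of size $m$ with
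\[
\hpLB\ge q+\frac{t+1}{\sqrt m}.
\]
Each group has internal density at least $\lambda_2(\hL_i)/m\ge q$. The whole graph has at most $q\binom n2+n\log n$ edges w.h.p., and there are at least $n^2/4$ external pairs. Hence $\hp\le q+4\log n/n$, and $T\ge t/\sqrt m$ for large $n$. Combining the two constructions with Theorem~\ref{thm:two}, in which $\Gamma=0$ for pure noise, we obtain the following.

\begin{theorem}\label{thm:many}
Fix $q\in(0,1)$ and let the observed graph be $\mathcal G(n,q)$.
\begin{enumerate}
\item[(a)] There is $C=C(q)$ such that, as $n\to\infty$ through multiples of four, w.h.p.
\[
-\frac{C}{\sqrt n}\le\max T\le-\frac16\sqrt{\frac{q(1-q)}{n}},
\]
where the maximum is over partitions into two groups of at least two nodes.
\item[(b)] For every $t>0$ there is $K_0=K_0(q,t)$ such that, for each fixed even $K\ge K_0$, as $n\to\infty$ through multiples of $2K$, w.h.p.\ some partition into $K$ equal groups has $T\ge t\sqrt{K/n}$, with $\hp$ the pooled external density.
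\end{enumerate}
\end{theorem}

The lower threshold for $K$ clusters in \cite{CH18} uses the average of $\lambda_2,\dots,\lambda_K$ in place of $\lambda_2$. This can only increase the score, so part (b) also holds for that threshold. The full procedure of \cite{CH18} contains further homogeneity tests, about which we make no claim.

\section{Performance under Specific Network Models}
\label{sec:examples}
\subsection{Edge Insertions and Deletions}
Let $\nu=q(1-q)$ with $n\nu/\log n\to\infty$, and let $\Gamma_S$ be the contrast of a partition in the noiseless simple graph $\bA_S$. Under additive noise, Theorem~\ref{thm:two} shows that w.h.p.\ every two-way partition declared reliable has $\Gamma_S\ge\frac16\sqrt{\nu/n}$. Taking $\bA_S=0$, no two-way partition of $\mathcal G(n,q)$ is declared reliable.

In the experiment of \cite{CH15}, noise is inserted only where no edge is present. This model satisfies (A1)--(A3) when the maximum degree of $\bA_S$ is $o(n)$, and then \eqref{eq:main} holds with $\Gamma=(1-q)\Gamma_S$. If instead every node pair is flipped independently with probability $q<1/2$, so that edges are also deleted, the assumptions hold for every $\bA_S$ and $\Gamma=(1-2q)\Gamma_S$.

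\subsection{Stochastic Block Model}
Consider two equal blocks with internal edge probability $p_1$ and external edge probability $p<p_1$. Assume $np(1-p)/\log n\to\infty$ and $p_1-p=o(p(1-p))$. Then (A1)--(A3) hold with $\nu=\max\{p(1-p),p_1(1-p_1)\}$. If a bisection labels a fraction $(1+\kappa)/2$ of the nodes correctly, counting pairs gives
\[
\rho_i\le p+\tfrac12(1+\kappa^2)(p_1-p),\qquad
\rho_{12}=p+\tfrac12(1-\kappa^2)(p_1-p).
\]
Therefore, w.h.p., every bisection satisfies
\begin{equation}\label{eq:sbm}
\kappa^2\ge\frac{T+\frac16\sqrt{\nu/n}}{p_1-p}.
\end{equation}
In this model the score thus bounds from below the detectability of any bisection, however it was found. If also $p_1-p\gg\sqrt{\nu\log n/n}$, the Bernstein and Weyl inequalities give $T=(1-o(1))(p_1-p)$ for the true bisection. In that case \eqref{eq:sbm} is asymptotically an equality at $\kappa=1$.

\section{Conclusion}
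For an arbitrary network observed in Erd\H{o}s--R\'enyi noise with $nq(1-q)/\log n\to\infty$, the two-community reliability test remains valid after any search over partitions. A partition that passes has a positive contrast in the noiseless network, although it need not be the only such partition. In pure noise of fixed density, and under the stated divisibility conditions, the best two-way score is negative and of order $n^{-1/2}$, while a sufficiently large even number of groups allows the pooled test to be passed. We have not determined the exact constant in the best two-way score, or the smallest number of groups for which noise passes.

\end{document}
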